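# Symmetry and Strong Convergence of the Projected-Reflected Subgradient-Extragradient Method for Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which symmetries of a variational inequality make the projected-reflected subgradient-extragradient method converge in norm. We consider solvable problems in a real Hilbert space whose operator is pseudo-monotone on the feasible set and Lipschitz continuous on bounded sets. Weak continuity is not assumed. A group of linear isometries forces strong convergence if the finite-dimensional fixed spaces of its subgroups have dense union. It does not if some subrepresentation has infinite multiplicity. These two cases are exhaustive under a double coset condition, which holds for all continuous representations of finite groups, profinite groups and the infinite symmetric group. Thus, invariance under permutations of the coordinates of $\ell^2$ suffices, while no finite group suffices in infinite dimensions. In particular, the classical principle that oddness gives strong convergence fails for pseudo-monotone operators. For every compact group, the multiplicity criterion is also exact in the subclass of weighted monotone operators.

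**Keywords:** subgradient-extragradient; reflected step; pseudo-monotone mapping; strong convergence; symmetry group

**MSC:** 47J20; 47J25; 47H05; 22A25

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set and $A:H\to H$ a mapping. We study the variational inequality (VI)

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in C, \tag{1}$$

and write $VI(C,A)$ for its set of solutions.

Standard methods for (1) include the extragradient method (EGM) of Korpelevich [2] and the subgradient-extragradient method (SEGM) of Censor et al. [3]. Gibali et al. [1] combined a half-space projection of the type used by Solodov and Tseng [4] with the reflected step of Malitsky [5]. They proved weak convergence when $A$ is:

- **(P)** pseudo-monotone on $H$, in the sense of Karamardian [6];
- **(L)** Lipschitz continuous on $H$;
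- **(W)** sequentially weakly continuous on $H$.

Similar hypotheses appear in [7,8]. Convergence in norm is usually obtained by modifying the iteration [9] or by assuming strong pseudo-monotonicity [10]. Without extra hypotheses, it can fail even for projection and proximal methods on convex problems [11].

In the monotone theory, symmetry is another source of strong convergence. Bruck [12] proved it for gradient flows of even convex functions, and Baillon, Bruck and Reich [13] proved it for asymptotically regular orbits of odd nonexpansive mappings. Related results are in [14,15]. The argument for odd mappings uses the fact that two trajectories never move apart, and pseudo-monotonicity does not give this property.

The only infinite-dimensional test problem in [1] (Example 5 there) is

$$A(u)(t)=e^{-\|u\|^2}\int_0^t u(s)\,ds,\qquad C=\{u\in L^2([0,1]):\|u\|\le 2\}. \tag{2}$$

It is pseudo-monotone, not monotone, and odd. The Nash–Cournot model of [1] has a different symmetry when the firms are identical, since they can then be permuted. This suggests our question: *which symmetries of a pseudo-monotone problem make the method of [1] converge strongly?*

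We assume only pseudo-monotonicity on $C$ and Lipschitz continuity on bounded sets. For a group $G$ of linear isometries, we prove the following.

- If the finite-dimensional fixed spaces of subgroups of $G$ have dense union, the method converges strongly on every solvable $G$-invariant problem (Theorem 1).
- If $G$ has infinite multiplicity, strong convergence fails for an explicit operator with properties (P) and (L). For finite groups in infinite dimensions, any two of (P), (L) and (W) can be kept (Theorem 2).
- Under a double coset condition, these results give a necessary and sufficient criterion (Theorem 3). The same criterion holds for every compact group among weighted monotone operators such as (2) (Theorem 4).

We know of no earlier result that derives strong convergence from symmetry for general pseudo-monotone operators. Section 5 states what remains open.

Section 2 collects definitions and facts about groups. Section 3 contains the algorithm and the main theorems, and Section 4 applies them to specific symmetries and to (2).

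## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$.

**Definition 1.** *The operator $A$ is* pseudo-monotone *on $C$ if, for all $x,y\in C$,*
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge 0 .$$
*It is* sequentially weakly continuous *if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.*

Throughout, $G$ is a group of surjective linear isometries of $H$. For a subgroup $K$, let
$$\operatorname{Fix}K:=\{x\in H: kx=x\ \ \forall k\in K\},$$
and let $\Pi_K$ be the orthogonal projection onto this space. Then $k\Pi_K=\Pi_Kk=\Pi_K$ for $k\in K$. The *double cosets* of $K$ are the sets $KgK$, $g\in G$.

**Definition 2.** *The group $G$ has* infinite multiplicity *if there are pairwise orthogonal, nonzero, closed, $G$-invariant subspaces $V_1,V_2,\dots$, each of which is the image of $V:=V_1$ under a linear isometry commuting with $G$. Otherwise, $G$ has* finite multiplicities.

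**Lemma 1** (Alaoglu–Birkhoff [16]). *For every subgroup $K$ and every $x\in H$, the point $\Pi_Kx$ lies in the closed convex hull of $Kx$.*

**Proof.** The element $z$ of least norm in this hull is unique, so it is fixed by $K$. Each vector $x-kx$ is orthogonal to $\operatorname{Fix}K$, and hence so is $x-z$. □

The next lemma is a standard Hecke algebra argument.

**Lemma 2.** *If a subgroup $K$ has finitely many double cosets and $\dim\operatorname{Fix}K=\infty$, then $G$ has infinite multiplicity. If $K$ also has finite index, then $V$ can be chosen finite-dimensional.*

**Proof.** Put $W=\operatorname{Fix}K$ and $\Pi=\Pi_K$. The operator $\Pi g|_W$ depends only on $KgK$, so these operators span a finite-dimensional space $\mathcal M$. This space contains the identity and is closed under adjoints.

Apply Lemma 1 to the diagonal action of $K$ on finite powers of $H$. It shows that $\Pi g\Pi h|_W$ is in the strong operator closure of the convex hull of $\{\Pi gkh|_W:k\in K\}$. Since $\mathcal M$ is closed, it is an algebra.

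Every nonzero $\mathcal M$-invariant subspace contains a finite-dimensional minimal one, and orthogonal complements of invariant subspaces are invariant. Thus $W$ contains infinitely many pairwise orthogonal simple $\mathcal M$-modules. A finite-dimensional algebra has only finitely many simple modules up to isomorphism. We can therefore select modules $W_1,W_2,\dots$ from this family with isomorphisms $S_j:W_1\to W_j$, $S_1=I$. The adjoints $S_j^*$ are also module maps, so replacing $S_j$ by $S_j(S_j^*S_j)^{-1/2}$ makes it isometric.

Choose a unit vector $v_1\in W_1$ and put $v_j=S_jv_1$. Then
$$\langle gv_i,v_j\rangle=\langle \Pi gv_i,v_j\rangle=\delta_{ij}\langle gv_1,v_1\rangle\qquad\forall g\in G .$$
Hence the spaces $V_j=\overline{\operatorname{span}}\,Gv_j$ satisfy Definition 2, with the isometries determined by $gv_1\mapsto gv_j$. If $K$ has finite index, then $Gv_1$ is finite. □

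## 3. Main Results

We work under the following conditions.

**Condition 1.** *The set $C$ is nonempty, closed and convex, and $gC=C$ for all $g\in G$.*

**Condition 2.** *The operator $A:H\to H$ is Lipschitz continuous on bounded sets and pseudo-monotone on $C$, and $Agx=gAx$ for all $x\in C$ and $g\in G$.*

**Condition 3.** $VI(C,A)\neq\emptyset$.

The parameters are called *admissible* if $\lambda_1>0$, $\mu\in(0,1)$ and $0<\alpha_1\le\alpha_2\le\dots\le\frac12$.

---

**Algorithm 1** ([1], Algorithm 3, without its stopping test).

**Initialization:** Choose admissible parameters and $x_0,x_1\in H$.

**Step 1.** For $n\ge1$, compute
$$w_n=2x_n-x_{n-1},\qquad y_n=P_C(w_n-\lambda_nAw_n),\qquad d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n).$$

**Step 2.** With $T_n=\{x\in H:\langle d_n,x-y_n\rangle\le0\}$, compute
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_{T_n}(w_n).$$

**Update:** Set $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$ if $Aw_n\ne Ay_n$, and $\lambda_{n+1}=\lambda_n$ otherwise.

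---

We say that $G$ *forces strong convergence* if $\{x_n\}$ converges in norm to a solution for all problems satisfying Conditions 1–3, all admissible parameters and all starting points.

**Remark 1.** Property (W) must be omitted in order to cover (2), although it is asserted for that example in [1]. Indeed, if $\{f_k\}$ is orthonormal and $u\ne0$, then $A(u+f_k)\rightharpoonup e^{-1}Au\neq Au$.

We use the notation
$$\Delta_n=x_n-x_{n-1},\qquad e_n=w_n-y_n,\qquad r_n=w_n-P_{T_n}(w_n).$$
Put $\rho_n=\max\{0,\langle d_n,e_n\rangle\}/\|d_n\|^2$ if $d_n\neq0$, and $\rho_n=1$ otherwise. The formula for the projection onto a half-space gives
$$r_n=\rho_nd_n,\qquad \langle r_n,e_n\rangle=\|r_n\|^2. \tag{3}$$
The vector $d_n-\lambda_nAy_n=w_n-\lambda_nAw_n-y_n$ is normal to $C$ at $y_n$. Hence
$$\langle d_n,y_n-z\rangle\ge\lambda_n\langle Ay_n,y_n-z\rangle\qquad\forall z\in C. \tag{4}$$

We absorb the reflected step by a change of variable familiar from heavy-ball methods [17]. Define
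$$\theta_n=\sum_{j\ge0}\alpha_n\alpha_{n+1}\cdots\alpha_{n+j},\qquad \xi_n=x_n+\theta_n\Delta_n .$$
Then $\alpha_n\le\theta_n\le\theta_{n+1}\le1$ and $\theta_n=\alpha_n(1+\theta_{n+1})$. Step 2 therefore gives
$$\Delta_{n+1}=\alpha_n(\Delta_n-r_n),\qquad \xi_{n+1}=\xi_n-\theta_nr_n. \tag{5}$$

**Lemma 3.** *Assume Conditions 1–3, let $p\in VI(C,A)$, and put*
$$E_n=\|\xi_n-p\|^2+\theta_n(1-\theta_n)\|\Delta_n\|^2 .$$
*Then $E_{n+1}\le E_n-\theta_n\|r_n\|^2$, and*
$$\sum_{n\ge1}\|r_n\|^2\le \frac{E_1}{\alpha_1},\qquad \sum_{n\ge1}\|\Delta_n\|^2\le2\|\Delta_1\|^2+\sum_{n\ge1}\|r_n\|^2. \tag{6}$$

**Proof.** Pseudo-monotonicity gives $\langle Ay_n,y_n-p\rangle\ge0$, so $\langle r_n,y_n-p\rangle\ge0$ by (3) and (4). Since $\xi_n=y_n+e_n-(1-\theta_n)\Delta_n$, it follows from (3) and (5) that
$$\begin{aligned}\|\xi_{n+1}-p\|^2&\le\|\xi_n-p\|^2-(2\theta_n-\theta_n^2)\|r_n\|^2+2\theta_n(1-\theta_n)\langle r_n,\Delta_n\rangle\\&=\|\xi_n-p\|^2-\theta_n\|r_n\|^2+\theta_n(1-\theta_n)\big(\|\Delta_n\|^2-\alpha_n^{-2}\|\Delta_{n+1}\|^2\big).\end{aligned}$$
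We have $\theta_n\alpha_n^{-2}\ge1\ge\theta_{n+1}$ and $1-\theta_n\ge1-\theta_{n+1}$. This proves the inequality for $E_n$ and the first bound in (6). The second bound follows by summing $\|\Delta_{n+1}\|^2\le\frac12(\|\Delta_n\|^2+\|r_n\|^2)$. □

The next lemma tracks all quadratic forms along the iteration with one common error bound.

**Lemma 4.** *Assume Conditions 1–3. Then $\inf_n\lambda_n>0$, and $\{d_n\}$ and $\{\xi_n-y_n\}$ are square summable. Moreover,*
$$\sigma_N:=\sum_{k\ge N}\|r_k\|\big(2\|\xi_k-y_k\|+\|r_k\|\big)\to0,$$
*and for every bounded self-adjoint operator $Q$ and all $n\ge N$,*
$$\Big|\langle Q\xi_n,\xi_n\rangle-\langle Q\xi_N,\xi_N\rangle+2\sum_{k=N}^{n-1}\theta_k\langle r_k,Qy_k\rangle\Big|\le\|Q\|\,\sigma_N. \tag{7}$$

**Proof.** By Lemma 3, $\{w_n\}$ is bounded. So is $\{y_n\}$, because $\lambda_n\le\lambda_1$. Let $L>0$ be a Lipschitz constant of $A$ on a ball containing both sequences. Then $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and hence $\lambda_n/\lambda_{n+1}\to1$. By the update rule, the inequality
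$$\|d_n-e_n\|\le\kappa\|e_n\| \tag{8}$$
holds for all large $n$, with $\kappa=(1+\mu)/2$.

Whenever (8) holds with some $\kappa\in(0,1)$, we have $\|d_n\|^2\le2\langle d_n,e_n\rangle$ and $\|d_n\|\ge(1-\kappa)\|e_n\|$. Consequently,
$$\frac12\le\rho_n\le\frac1{1-\kappa},\qquad \|d_n\|\le 2\|r_n\|,\qquad\|\xi_n-y_n\|\le\|\Delta_n\|+\frac{2\|r_n\|}{1-\kappa}. \tag{9}$$
Square summability and $\sigma_N\to0$ now follow from (6). Finally, (5) gives
$$\langle Q\xi_{k+1},\xi_{k+1}\rangle-\langle Q\xi_k,\xi_k\rangle+2\theta_k\langle r_k,Qy_k\rangle=2\theta_k\langle r_k,Q(y_k-\xi_k)\rangle+\theta_k^2\langle Qr_k,r_k\rangle,$$
and summing over $k$ proves (7). □

**Lemma 5.** *Assume Conditions 1–3. If $\{\xi_n\}$ is totally bounded, then $\{x_n\}$ converges strongly to a point of $VI(C,A)$.*

**Proof.** Let $\xi_{n_k}\to p$. Then $y_{n_k}\to p$, so $p\in C$. Divide (4) by $\lambda_n$ and pass to the limit along this subsequence to obtain $p\in VI(C,A)$. For this $p$, the sequence $\{E_n\}$ is nonincreasing and $E_{n_k}\to0$. Thus $\xi_n\to p$, and $x_n\to p$ because $\Delta_n\to0$. □

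For monotone flows, the distance to an invariant closed convex set is nonincreasing [18]. Our first theorem rests on the observation that, for fixed spaces of subgroups, pseudo-monotonicity is enough. The orthogonality used in Claim 1 is the one behind Palais' principle of symmetric criticality [19].

**Theorem 1.** *Suppose that the union of those spaces $\operatorname{Fix}K$ that are finite-dimensional, with $K$ a subgroup of $G$, is dense in $H$. Then $G$ forces strong convergence.*

**Proof.** **Claim 1.** For every subgroup $K$,
$$\langle Ay,y-\Pi_Ky\rangle\ge0\qquad\forall y\in C. \tag{10}$$

Put $z=\Pi_Ky$. By Lemma 1 and Condition 1, $z\in C$. For $k\in K$, we have $kAz=Akz=Az$. Thus $Az\in\operatorname{Fix}K$, and so $\langle Az,y-z\rangle=0$. Pseudo-monotonicity gives (10).

**Claim 2.** For every subgroup $K$ and all $n\ge N$,
$$\operatorname{dist}^2(\xi_n,\operatorname{Fix}K)\le\operatorname{dist}^2(\xi_N,\operatorname{Fix}K)+\sigma_N .$$

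Take $Q=I-\Pi_K$. By (3), (4) and (10), we have $\langle r_k,Qy_k\rangle\ge0$ for all $k$. The claim follows from (7).

**Claim 3.** The sequence $\{\xi_n\}$ is totally bounded.

Let $\varepsilon>0$. Since $\sigma_N$ does not depend on $K$, we may first choose $N$ with $\sigma_N\le\varepsilon^2$. We then choose $K$ with $\dim\operatorname{Fix}K<\infty$ and $\operatorname{dist}(\xi_N,\operatorname{Fix}K)\le\varepsilon$. By Claim 2, the bounded sequence $\{\xi_n\}_{n\ge N}$ stays within $\sqrt2\,\varepsilon$ of a bounded subset of a finite-dimensional space. This proves Claim 3, and Lemma 5 completes the proof. □

**Remark 2.** Theorem 1 also holds for the EGM and the SEGM with a constant step $0<\lambda<1/L$, when $A$ is $L$-Lipschitz continuous. Their standard estimate is
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\lambda\langle Ay_n,y_n-z\rangle-(1-\lambda^2L^2)\|x_n-y_n\|^2\quad\forall z\in C.$$
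Taking $z\in VI(C,A)$ gives Fejér monotonicity and $\sum\|x_n-y_n\|^2<\infty$. Taking $z=\Pi_Ky_n$ and using (10) gives Claim 2 for $\{x_n\}$, with $\sigma_N=\sum_{k\ge N}\|x_k-y_k\|^2$. The remaining steps are the same.

We turn to the converse. The example below slowly translates a function to infinity while losing little of its norm. The weighted identity (11) is of the kind used in Kato's local smoothing estimate [20].

**Theorem 2.** *Suppose that $G$ has infinite multiplicity, and fix any admissible parameters. Then there are a problem satisfying Conditions 1–3 and a unit vector $x_0=x_1$ such that*
$$x_n\rightharpoonup0\in VI(C,A),\qquad\liminf_{n\to\infty}\|x_n\|^2\ge\frac12 .$$
*One can take $C=H$ and $A$ with properties* (P) *and* (L). *If the space $V$ in Definition 2 is finite-dimensional, one can instead obtain* (P) *and* (W) *with $C=H$, or* (L) *and* (W) *with $C$ a ball.*

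**Proof.** Let $PW$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$. Using an orthonormal basis of $PW$, we identify $H_1:=\bigoplus_jV_j$ with $PW\otimes V\subseteq L^2(\mathbb R;V)$. The group acts on the values of these functions.

The operator $Du=u'$ on $H_1$ is skew-adjoint, has norm at most one and commutes with $G$. Also, $\sup_s\|u(s)\|^2\le\|u\|\,\|u'\|\le\|u\|^2$. Define a $G$-invariant quadratic form $m$ and a self-adjoint operator $Q_0$ on $H_1$ by
$$m(u)=\int_{\mathbb R}\frac{\|u(s)\|^2}{1+s^2}\,ds,\qquad \langle Q_0u,v\rangle=-\int_{\mathbb R}\arctan(s)\,\langle u(s),v(s)\rangle\,ds .$$
Extend $D$, $m$ and $Q_0$ to $H$ by composing with the orthogonal projection onto $H_1$. Then $\|Q_0\|\le2$, and integration by parts gives
$$2\langle Du,Q_0u\rangle=m(u). \tag{11}$$

For a small $\eta>0$, let $C=H$ and
$$Au=\eta\,\psi(u)\,Du,\qquad\text{where}\quad \psi(u)=e^{-\|u\|^2}m(u)\quad\text{or}\quad\psi(u)=m(u). \tag{12}$$

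**Claim 1.** Both choices satisfy Conditions 1–3 and (P). The first satisfies (L), and the second satisfies (W) if $\dim V<\infty$.

Clearly, $A$ commutes with $G$, is Lipschitz continuous on bounded sets and vanishes at $0$. Suppose that $\langle Ax,y-x\rangle\ge0$. Either $\psi(x)>0$ or $Dx=0$, so $\langle Dx,y-x\rangle\ge0$. Since $D$ is skew-adjoint, $\langle Dy,y-x\rangle=\langle Dx,y-x\rangle$. This proves (P).

For the first choice, the derivative of $A$ at $u$ has norm at most $\eta e^{-\|u\|^2}(3\|u\|^2+2\|u\|^4)$, which is bounded.

If $\dim V<\infty$, a weakly convergent sequence in $H_1$ converges pointwise and is uniformly bounded. By dominated convergence, $m$ is sequentially weakly continuous. Hence the second choice satisfies (W).

**Claim 2.** Let $x_0=x_1\in H_1$ be a unit vector. Then $R:=\sum_n\|r_n\|^2$ tends to zero as $\eta\to0$.

All iterates lie in $H_1$. Lemma 3 with $p=0$ gives
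$$\|\xi_n\|\le1,\qquad \sum_n\|\Delta_n\|^2\le R\le1/\alpha_1 .$$
Hence $\|w_n\|\le b-1$, where $b:=2+\alpha_1^{-1/2}$ is independent of $\eta$. Take $\eta$ so small that $\lambda_1A$ is $(1/b)$-Lipschitz continuous on the closed ball of radius $b$ about $0$. Then $\|e_n\|=\lambda_n\|Aw_n\|\le1$, so $\|y_n\|\le b$. It follows that (8) holds for all $n$ with $\kappa=\frac12$. By (9) and the Cauchy–Schwarz inequality,
$$\frac12\le\rho_n\le2,\qquad \sigma_1\le11R .$$

As $C=H$, we have $d_n=\lambda_nAy_n$. Thus
$$r_n=\tau_nDy_n,\qquad \tau_n:=\rho_n\lambda_n\eta\,\psi(y_n)\le2\lambda_1\eta\, m(y_n).$$
Applying (7) with $Q=Q_0$ and using (11), we get
$$\alpha_1\sum_n\tau_nm(y_n)\le2\sum_n\theta_n\langle r_n,Q_0y_n\rangle\le4+22R\le4+\frac{22}{\alpha_1}. \tag{13}$$
Therefore,
$$R\le b^2\sum_n\tau_n^2\le2\lambda_1\eta b^2\sum_n\tau_nm(y_n)\le\frac{2\lambda_1b^2}{\alpha_1}\Big(4+\frac{22}{\alpha_1}\Big)\eta .$$

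**Claim 3.** For small $\eta$, we have $\liminf\|x_n\|^2\ge\frac12$ and $x_n\rightharpoonup0$.

Fix $\eta$ as above with $R\le1/22$. Since $\langle r_n,y_n\rangle=0$, inequality (7) with $Q=I$ gives $\|\xi_n\|^2\ge1-11R\ge\frac12$.

The numbers $\rho_n$, $\lambda_n$ and $e^{-\|y_n\|^2}$ are bounded away from zero. Hence $\tau_n\ge c\,m(y_n)$ for some $c>0$, and (13) implies $m(y_n)\to0$. The form $m$ is weakly lower semicontinuous and positive on $H_1\setminus\{0\}$. So $0$ is the only weak cluster point of the bounded sequence $\{y_n\}$. Since $x_n-\xi_n\to0$ and $\xi_n-y_n\to0$, the claim follows.

**Claim 4.** If $\dim V<\infty$, there is an example with (L) and (W).

Let $A$ be the second operator in (12), and let $\tilde C=\{u\in H:\|u\|\le b\}$. For $u\in H$, denote by $u_j$ its component in $V_j$, and put
$$s_j(u)=\|u_1+\dots+u_j\|,\qquad \chi(s)=\min\{1,\max\{0,b+1-s\}\},\qquad \Phi u=\sum_j\chi(s_j(u))\,u_j .$$
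The map $\Phi$ commutes with $G$ and is bounded by $b+1$. It is sequentially weakly continuous, because it is bounded and each of its components depends continuously on finitely many coordinates.

If $\|u-v\|\le1$ and $\chi(s_j(u))\ne\chi(s_j(v))$, then $s_j(v)\le b+2$. Hence $\|\Phi u-\Phi v\|\le(b+3)\|u-v\|$ whenever $\|u-v\|\le1$. Subdividing segments extends this inequality to all $u,v$.

Consequently, $\tilde A=A\circ\Phi$ has properties (L) and (W). It agrees with $A$ on $\tilde C$, so $(\tilde C,\tilde A)$ satisfies Conditions 1–3. All the points $w_n$ and $y_n=w_n-\lambda_nAw_n$ of the preceding run lie in $\tilde C$. Algorithm 1 therefore produces the same sequence for $(\tilde C,\tilde A)$. □

Under the following condition, one of the two preceding theorems always applies.

**Condition 4.** *The union of the spaces $\operatorname{Fix}K$, over all subgroups $K$ with finitely many double cosets, is dense in $H$.*

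**Remark 3.** Suppose that $G$ is the image of a strongly continuous orthogonal representation of a topological group, and that the open subgroups with finitely many double cosets form a neighborhood base at the identity. Then Condition 4 holds. Indeed, given $x$ and $\varepsilon>0$, one such subgroup $K$ moves $x$ by at most $\varepsilon$, so $\|x-\Pi_Kx\|\le\varepsilon$ by Lemma 1.

This covers all finite groups and all profinite (compact and totally disconnected) groups. It also covers the group of permutations of $\mathbb N$ with the topology of pointwise convergence and, more generally, the oligomorphic groups of [21].

**Theorem 3.** *Under Condition 4, the following statements are equivalent:*

*(i) $G$ forces strong convergence;*

*(ii) $G$ has finite multiplicities;*

*(iii) $\dim\operatorname{Fix}K<\infty$ for every subgroup $K$ with finitely many double cosets.*

*The equivalence remains true if (i) is restricted to operators with properties* (P) *and* (L).

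**Proof.** Theorem 2 shows that (i), even in its restricted form, implies (ii). Lemma 2 shows that (ii) implies (iii). Finally, (iii) and Condition 4 give the hypothesis of Theorem 1, and hence (i). □

Connected compact groups need not satisfy Condition 4. For these, we can treat operators of the same form as (2) and (12). Call $A$ *weighted monotone* if $Ax=\psi(x)Bx$ on $C$, where $\psi\ge0$ and $B:C\to H$ is monotone and commutes with $G$.

**Theorem 4.** *Let $G$ be compact in the strong operator topology. Algorithm 1 converges strongly on all weighted monotone problems satisfying Conditions 1–3, for all admissible parameters and starting points, if and only if $G$ has finite multiplicities.*

**Proof.** Necessity follows from the example (12). For sufficiency, fix $g\in G$ and let $Q=2I-g-g^{-1}$, so that $\langle Qx,x\rangle=\|x-gx\|^2$ and $\|Q\|\le4$. For $y\in C$,
$$\langle Ay,Qy\rangle=\psi(y)\langle By-Bgy,\,y-gy\rangle\ge0 .$$
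Taking $z=\frac12(gy_k+g^{-1}y_k)$ in (4) gives $\langle r_k,Qy_k\rangle\ge0$. By (7),
$$\|\xi_n-g\xi_n\|^2\le\|\xi_N-g\xi_N\|^2+4\sigma_N\qquad\forall g\in G,\ n\ge N .$$

Given $\varepsilon>0$, choose $N$ with $4\sigma_N\le\varepsilon^2$, and let $U=\{g\in G:\|\xi_N-g\xi_N\|<\varepsilon\}$. This set is open and nonempty. Let $M$ be the average of the operators $g\in U$ with respect to Haar measure. Then $\|\xi_n-M\xi_n\|\le\sqrt2\,\varepsilon$ for all $n\ge N$.

By the Peter–Weyl theorem, the normalized indicator of $U$ is an $L^1$-limit of finite sums $h$ of matrix coefficients of irreducible representations. Each operator $\int h(g)\,g\,dg$ has its range in finitely many isotypic components, and these are finite-dimensional by hypothesis. Thus $M$ is compact. It follows that $\{\xi_n\}$ is totally bounded, and Lemma 5 applies. □

Our last result gives a second reason to omit (W): for many noncompact groups, it excludes all non-monotone operators. A related phenomenon is known for additively decomposed quasiconvex functions [22].

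**Proposition 1.** *Suppose that $G$ contains a sequence $\{g_k\}$ with $g_kx\rightharpoonup0$ for all $x\in H$. If $A$ commutes with $G$ on $H$ and has properties* (P) *and* (W), *then $A$ is monotone.*

**Proof.** Since $g_k^{-1}=g_k^*$, we also have $g_k^{-1}x\rightharpoonup0$. Given $x,y\in H$, put $a_k=x+g_ky$ and $b_k=y+g_kx$. By (W), we have $Aa_k\rightharpoonup Ax$ and $g_k^{-1}Aa_k=A(g_k^{-1}x+y)\rightharpoonup Ay$. Therefore,
$$\langle Aa_k,b_k-a_k\rangle\to\langle Ax-Ay,y-x\rangle=:c .$$
In the same way, $\langle Ab_k,b_k-a_k\rangle\to-c$. Property (P) rules out $c>0$. □

## 4. Illustrations

In this section, we apply the criteria to concrete symmetries and then return to problem (2).

**Example 1** (Odd operators and finite groups). Let $G$ be finite and $\dim H=\infty$. Lemma 2 with $K=\{I\}$ shows that every version of Theorem 2 applies. For $G=\{\pm I\}$ and $H=PW$, one counterexample is
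$$Au=\eta\,e^{-\|u\|^2}\Big(\int_{\mathbb R}\frac{u(s)^2}{1+s^2}\,ds\Big)u',$$
with $\eta>0$ small. This operator is odd, Lipschitz continuous and pseudo-monotone on $H$, and $0$ is its only zero.

**Example 2** (Independent sign changes). Let $H=\bigoplus_{j\ge1}H_j$, and let $G$ change the signs of the blocks independently. The subgroup that fixes the first $N$ blocks has finite index, and its fixed space is $H_1\oplus\dots\oplus H_N$. By Theorem 1, Lemma 2 and Theorem 2, $G$ forces strong convergence exactly when every block is finite-dimensional.

**Example 3** (Exchangeable agents). Let all permutations of $\mathbb N$ act on $H=\ell^2(\mathbb N;X)$, where the Hilbert space $X$ holds the decision of one agent. Let $K$ fix the first $N$ agents. Its double cosets correspond to partial bijections of $\{1,\dots,N\}$, and $\operatorname{Fix}K=X^N$. Hence strong convergence is forced exactly when $\dim X<\infty$. By Proposition 1, properties (P) and (W) together would allow only monotone operators with this symmetry.

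For a continuum of identical firms, take $H=L^2([0,1];\mathbb R^d)$ and let the measure-preserving bijections of $[0,1]$ act by rearrangement. The subgroup preserving each dyadic interval of a given length fixes exactly the corresponding step functions. Theorem 1 shows that strong convergence is forced.

**Example 4** (Rotations). The rotation group of the disc, a natural symmetry in tomography, does not force strong convergence on $L^2$ of the disc, because it fixes every radial function. On $L^2$ of the circle, it has finite multiplicities. There, Theorem 4 gives strong convergence for weighted monotone problems.

**Example 5** (The test problem (2)). By Example 1, oddness alone does not decide this case. Strong convergence nevertheless holds. The difference from (12) is that the weight is bounded below on $C$.

Let $B$ be the Volterra operator, which is linear and monotone and has dense range. Since $C$ is a ball centered at $0$,
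$$d_n=\lambda_ne^{-\|y_n\|^2}By_n+\nu_ny_n\quad\text{for some }\nu_n\ge0 .$$
As $\langle By_n,y_n\rangle\ge0$, we get $\|d_n\|\ge\lambda_ne^{-4}\|By_n\|$. Lemma 4 then gives $B\xi_n\to0$.

For $t>0$, let $J_t=(I+tB)^{-1}$ and $Q=J_t^*J_t$. The contraction $J_t$ commutes with $B$, so $\langle By,Qy\rangle=\langle BJ_ty,J_ty\rangle\ge0$. Hence $\langle r_k,Qy_k\rangle\ge0$. Moreover, $\xi_n-J_t\xi_n=tJ_tB\xi_n\to0$. By (7),
$$\limsup_{n\to\infty}\|\xi_n\|^2\le\|J_t\xi_N\|^2+\sigma_N .$$
Since $J_tB=(I-J_t)/t$ and $B$ has dense range, $J_t\to0$ strongly as $t\to\infty$. Letting $t\to\infty$ and then $N\to\infty$ shows that $x_n\to0$.

## 5. Discussion

For groups satisfying Condition 4, symmetry forces strong convergence of the projected-reflected subgradient-extragradient method, on problems satisfying Conditions 1–3, exactly when the multiplicities are finite. The method needs no modification and no knowledge of the group.

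Two questions are not settled here. First, for connected compact groups, we have proved that finite multiplicities suffice only for weighted monotone operators. The general pseudo-monotone case is open even for rotations of the circle. Second, for finite groups our counterexamples have any two of (P), (L) and (W), but not all three. Theorem 1 applies under all three hypotheses, but we do not know whether oddness alone suffices in that smaller class.
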